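# Which Information Validates the Prior? Exact Comparisons of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anne and Bob have likelihood-ratio ordered priors on a finite state space. Kartik, Lee, and Suen (2021) showed that, under monotone likelihood ratios, Anne expects a Blackwell better experiment to move Bob's posterior mean further toward her prior mean. They asked whether a weaker comparison of experiments would do. We show that, when the better experiment has monotone likelihood ratios, Lehmann's accuracy suffices, and that it is necessary and sufficient for a second-order dominance version of the result. For means alone, we characterize the exact order among arbitrary experiments: the better experiment's advantage in mutual information must fall as monotone background information becomes more accurate. With two states this is the "less noisy" order. For Gaussian signals with state-independent covariance it is a finite list of inequalities. In general it is coNP-hard to check.

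## 1. Introduction

Two people who disagree are about to see the same evidence. Each thinks it will bring the other around. Which evidence do they expect to do so most? The answer matters whenever one party's payoff depends on what another comes to believe, as in certification and signaling.

Kartik, Lee, and Suen (2021), henceforth KLS, proved that *information validates the prior* (IVP). Suppose Anne's prior is below Bob's in the likelihood-ratio order, and experiments have the monotone likelihood-ratio property (MLRP). If $\mathcal E$ is Blackwell (1953) more informative than $\tilde{\mathcal E}$, then Anne's expectations of Bob's posterior mean satisfy

$$\mathbb E_A^{\mathcal E}[m_B^s]\le \mathbb E_A^{\tilde{\mathcal E}}[m_B^{\tilde s}]. \tag{1}$$

Blackwell's order is demanding: with three or more states, it generically fails to rank two pass–fail tests. KLS left open whether it can be relaxed. We determine how far it can, keeping their finite state space and their ordering of priors.

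**Accuracy validates the prior.** Theorem 1 requires only that $\mathcal E$ have the MLRP and be better than $\tilde{\mathcal E}$ at distinguishing each state from the next. Between MLRP-experiments, this is Lehmann's (1988) accuracy order. Inequality (1) then holds for every increasing concave function of Bob's posterior mean, and that stronger conclusion in turn implies accuracy.

**The exact order.** Accuracy is not necessary for (1) itself. Theorem 2 characterizes, with no assumption on either experiment, when (1) holds for all ordered priors and all increasing labelings of the states. The condition is that the advantage of $\mathcal E$ over $\tilde{\mathcal E}$ in mutual information shrink whenever monotone background information becomes more accurate. Theorem 3 reduces this to finitely many inequalities for multivariate Gaussian signals with state-independent covariance, which typically violate the MLRP. Theorem 4 shows that checking the order is coNP-hard, even among finite MLRP-experiments.

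**Applications.** The exact order is necessary and sufficient for KLS's comparative static on voluntary testing to hold in all environments (Section 3). It also characterizes when outside information lowers every sender type's marginal gain from signaling in their two-state model (Section 4).

## 2. Information That Validates the Prior

The states are $\omega_1<\dots<\omega_L$, with $L\ge2$. Beliefs and functions of the state are vectors in $\mathbb R^L$, and products such as $\beta f$ are taken coordinatewise. Monotonicity is weak unless we say otherwise.

An experiment $\mathcal E$ specifies a distribution $P_l$, with density $p_l$, for the signal $s$ in each state $\omega_l$. Objects belonging to a second experiment $\tilde{\mathcal E}$ carry a tilde. For nonnegative vectors, write $x\le_{LR}y$ if $x_ly_k\ge x_ky_l$ whenever $l<k$. An *MLRP-experiment* is one whose likelihood vectors $p(s)=(p_1(s),\dots,p_L(s))$ are totally ordered by $\le_{LR}$, outside a null set of signals.

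Anne and Bob have full-support priors $\beta_A$ and $\beta_B$, and posteriors $\beta_A^s$ and $\beta_B^s$. Given an increasing $h\in\mathbb R^L$, for instance $h_l=\omega_l$, their means are $m_i=\beta_i\cdot h$ and $m_i^s=\beta_i^s\cdot h$. Expectations under $i$'s prior are denoted $\mathbb E_i^{\mathcal E}$.

### 2.1. Accuracy

If two adjacent states have probabilities $\theta$ and $1-\theta$, the least probability of guessing the wrong one is

$$e_l(\theta)=\int\min\{\theta p_l,(1-\theta)p_{l+1}\}.$$

Say that $\mathcal E$ is *more accurate* than $\tilde{\mathcal E}$ if $e_l(\theta)\le\tilde e_l(\theta)$ for all $l<L$ and $\theta\in[0,1]$. This is Blackwell's order applied separately to each adjacent pair of states, so Blackwell dominance implies it. Between MLRP-experiments it is Lehmann's order (see Jewitt, 2007).

A decision problem with actions $a\in\{1,\dots,n\}$ and payoffs $u(a,l)$ has *single crossing* if, for $a'>a$ and $k>l$,

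$$u(a',l)>u(a,l)\implies u(a',k)\ge u(a,k).$$

It is *monotone* if, in addition, each $u(a,\cdot)$ is increasing. Its value at belief $\beta$ is $V(\beta)=\max_a\sum_l\beta_lu(a,l)$.

**Theorem 1.** *Let $\mathcal E$ be an MLRP-experiment and $\tilde{\mathcal E}$ any experiment. The following are equivalent.*

*(a) $\mathcal E$ is more accurate than $\tilde{\mathcal E}$.*

*(b) For all $\beta_A\le_{LR}\beta_B$, increasing $h$, and increasing concave $v:\mathbb R\to\mathbb R$,*
$$\mathbb E_A^{\mathcal E}[v(m_B^s)]\le\mathbb E_A^{\tilde{\mathcal E}}[v(m_B^{\tilde s})].$$

*(c) For all $\beta_A\le_{LR}\beta_B$, increasing $h$, and increasing convex $v:\mathbb R\to\mathbb R$,*
$$\mathbb E_B^{\mathcal E}[v(m_A^s)]\ge\mathbb E_B^{\tilde{\mathcal E}}[v(m_A^{\tilde s})].$$

*(d) For all $\beta_A\le_{LR}\beta_B$ and every monotone decision problem,*
$$\mathbb E_B^{\mathcal E}[V(\beta_A^s)]\ge\mathbb E_B^{\tilde{\mathcal E}}[V(\beta_A^{\tilde s})].$$

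Taking $v$ linear gives KLS's comparisons of $\mathcal E$ with $\tilde{\mathcal E}$, under the weaker hypothesis (a).

For an illustration, consider pass–fail tests whose passing probabilities in three states are $(0.1,0.5,0.9)$ and $(0.3,0.4,0.7)$. Neither vector is an affine function of the other, so neither test is a garbling of the other. But the first has more extreme likelihood ratios for each adjacent pair of states, after either result. It is therefore more accurate, and Theorem 1 applies. The theorem also covers any reduction of $\sigma$ in $s=\omega+\sigma\xi$ when $\xi$ has a log-concave density (Lehmann, 1988).

Proofs not given in the text are in the appendices. The argument of KLS conditions on the garbled signal, which is not possible here. We instead write one agent's expectation of the other's assessment as the expectation of a product under a single prior, using the change of measure in Alonso and Câmara (2016). Accuracy spreads out each factor, and the MLRP makes the two factors move together. The MLRP cannot be weakened: Appendix B.1 shows that every other experiment violates (1) against one of its own garblings, for some ordered priors and some $h$.

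The closest generalization of KLS is due to Escudé, Onuchic, Sinander, and Valenzuela-Stookey (2026). They keep Blackwell's order and the MLRP of $\mathcal E$, and obtain the inequality in (d) for payoffs increasing in the state, without single crossing. Their result thus yields (b)–(d) for Blackwell-ranked experiments; the new part of Theorem 1 is that accuracy is enough. Some restriction like single crossing is the price. Without one, the common-prior case of (d) would already force Blackwell's order, since adding a steep increasing function to all payoffs makes them increasing.

The common-prior case of Theorem 1, which supplies the converse, is essentially known. See Lehmann (1988), Quah and Strulovici (2009), Ganuza and Penalva (2010), and Cheng and Kim (2026).

### 2.2. The exact order

Say that $\mathcal E$ is *more validating* than $\tilde{\mathcal E}$ if (1) holds for all $\beta_A\le_{LR}\beta_B$ and all increasing $h$. Updating preserves the likelihood-ratio order, so $\mathbb E_A^{\mathcal E}|m_B^s-m_A^s|=\mathbb E_A^{\mathcal E}[m_B^s]-m_A$. A more validating experiment is thus one that always leaves less expected disagreement. Using Bob's expectations gives the same order (Lemma A.2).

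For a prior $\beta$ and indices $i<j$, define

$$D_{ij}^{\mathcal E}(\beta)=\mathbb E_\beta^{\mathcal E}\big[\beta^s(\omega\le\omega_i)\,\beta^s(\omega\ge\omega_j)\big].$$

This is the probability that the true state is at most $\omega_i$ while a draw from the posterior is at least $\omega_j$.

A *background experiment* is an MLRP-experiment with finitely many signals, each of positive probability in every state. Its signal is independent of $s$ and of $\tilde s$ given the state. Let $I$ denote mutual information.

**Theorem 2.** *For any two experiments, the following are equivalent.*

*(a) $\mathcal E$ is more validating than $\tilde{\mathcal E}$.*

*(b) $D_{ij}^{\mathcal E}(\beta)\le D_{ij}^{\tilde{\mathcal E}}(\beta)$ for all priors $\beta$ and all $i<j$.*

*(c) For every full-support prior, if $t_1$ comes from a more accurate background experiment than $t_0$, then*
$$I(\omega;s\mid t_1)-I(\omega;\tilde s\mid t_1)\le I(\omega;s\mid t_0)-I(\omega;\tilde s\mid t_0).$$

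Part (b) is a convenient reformulation. The substance is in (c), which involves a single observer: an experiment is more validating exactly when it is a closer substitute for accurate information.

Let $J(\beta)=I(\omega;s)-I(\omega;\tilde s)$ under prior $\beta$. Information theorists call $\mathcal E$ *less noisy* than $\tilde{\mathcal E}$ when $J$ is concave (Körner and Marton, 1977; this form is due to van Dijk, 1997). Concavity amounts to requiring the inequality in (c) for all Blackwell improvements of arbitrary background information. So the validating order is related to Lehmann's order as the less noisy order is to Blackwell's.

Cheng and Kim (2026) characterize the information measures that respect Lehmann's order. They show that entropy reduction is one of them, which corresponds to (c) with $\mathcal E$ fully revealing and $\tilde{\mathcal E}$ uninformative. We borrow their idea of joining two ranked experiments by a path of MLRP-experiments.

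The order is preserved when independent signals are combined. Append the same conditionally independent signal $t$ to both experiments. Applying (b) at the prior $\beta^t$ and averaging over $t$ gives (b) for the enlarged experiments. Replacing one component at a time, (1) holds whenever each of several conditionally independent MLRP signals is made more accurate, although the vector of signals need not have the MLRP.

The next result measures the gap between the validating order and accuracy.

**Corollary 1.** *(i) With two states, $\mathcal E$ is more validating than $\tilde{\mathcal E}$ if and only if it is less noisy. (ii) With any number of states, if $\mathcal E$ is more validating, then $e_l(\theta)\le2\tilde e_l(\theta)(1-\tilde e_l(\theta))$ for all $l$ and $\theta$.*

Part (ii) uses the argument of Cover and Hart (1967). It is attained by a standard example from information theory. Take two states and $q\in(0,1/2)$. Let $\tilde{\mathcal E}$ misreport the state with probability $q$. Let $\mathcal E$ say nothing with probability $4q(1-q)$ and otherwise reveal the state. If $r$ is the probability of a high report under $\tilde{\mathcal E}$, then

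$$D^{\tilde{\mathcal E}}_{12}(\beta)=\beta_1\beta_2\frac{q(1-q)}{r(1-r)}\ge4\beta_1\beta_2\,q(1-q)=D_{12}^{\mathcal E}(\beta).$$

So $\mathcal E$ is more validating. Yet $e_1(1/2)=2q(1-q)>q=\tilde e_1(1/2)$, so it is not more accurate.

### 2.3. Checking the order

The conditions in Theorem 2 range over all priors. For Gaussian signals, the prior can be eliminated.

**Theorem 3.** *In state $\omega_l$, let $s$ and $\tilde s$ be normal vectors, of any dimensions, with identity covariance matrices and means $\mu_l$ and $\tilde\mu_l$. Put $\Delta_{ij}=\|\mu_i-\mu_j\|^2-\|\tilde\mu_i-\tilde\mu_j\|^2$. Then $\mathcal E$ is more validating than $\tilde{\mathcal E}$ if and only if*

$$\Delta_{ij}\ge0\ \text{ for all } i<j,\qquad \Delta_{ij}\ge\Delta_{ik}+\Delta_{kj}\ \text{ for all } i<k<j. \tag{2}$$

Any nonsingular, state-independent covariance reduces to this case by a linear transformation of the signal.

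Taking $\tilde\mu=c\mu$ with $0\le c<1$ shows that lowering the noise validates the prior exactly when every angle $\mu_i\mu_k\mu_j$, $i<k<j$, is right or obtuse. For example, the means may lie in order on a semicircle. With three or more states, such an experiment violates the MLRP, which requires collinear means.

In general, one should not expect so simple a test.

**Theorem 4.** *Given two MLRP-experiments with finitely many signals and positive rational probabilities, with $L$ part of the input, it is coNP-hard to decide whether the first is more validating than the second.*

Blackwell dominance can be certified by exhibiting a garbling matrix. Unless NP = coNP, the validating order admits no certificates of any kind that can be checked in polynomial time.

## 3. Voluntary Testing

**Model.** We use the setting of KLS (Section 3). A seller's quality in state $\omega_l$ is $h_l$, with $h$ strictly increasing, and the prior has full support. He privately sees a type $t\in[\underline t,\bar t]$, whose conditional densities are positive, continuous, and have the strict MLRP. He may pay $c\ge0$ for a public MLRP test that is conditionally independent of $t$. The market pays him its posterior mean.

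**Equilibrium.** In a cutoff equilibrium, the types above some $t$ take the test. Let $\beta(t)$ be type $t$'s belief. Let $\delta_+(t)$ and $\delta_-(t)$ be the beliefs conditional on the type being above and below $t$, extended continuously to the endpoints. The cutoff type's gain from testing is

$$G^{\mathcal E}(t)=\mathbb E^{\mathcal E}_{\beta(t)}[\delta_+(t)^s\cdot h]-\delta_-(t)\cdot h-c.$$

By Lemma 1 of KLS, the equilibrium cutoffs are the zeros of $G^{\mathcal E}$, together with $\underline t$ if $G^{\mathcal E}(\underline t)\ge0$ and $\bar t$ if $G^{\mathcal E}(\bar t)\le0$.

**Comparative statics.** KLS show that a Blackwell better test reduces participation. We can say exactly which changes of test do so.

**Proposition 1.** *Let $\mathcal E$ and $\tilde{\mathcal E}$ be MLRP tests. The smallest and largest equilibrium cutoffs are higher under $\mathcal E$, for all qualities, priors, type distributions, and costs, if and only if $\mathcal E$ is more validating than $\tilde{\mathcal E}$.*

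**Proof.** The smallest cutoff is the first $t$ with $G(t)\ge0$, or $\bar t$ if there is none. The largest is the last $t$ with $G(t)\le0$, or $\underline t$ if there is none. Both rise when $G$ falls. Since $\beta(t)\le_{LR}\delta_+(t)$, a more validating test lowers $G$.

Conversely, suppose (1) fails. By continuity it fails for some strictly increasing $h$ and priors with $\beta_B/\beta_A$ strictly increasing. For small $\eta>0$, give type $t\in[0,1+\eta]$ the belief $\beta_A+t(\beta_B-\beta_A)$. These beliefs have full support and increase strictly in the likelihood-ratio order. Give $t$ a positive continuous density with mean one, so that the prior is $\beta_B$. Set $c=\mathbb E_A^{\mathcal E}[m_B^s]-m_A\ge0$. Then $G^{\mathcal E}(0)=0>G^{\tilde{\mathcal E}}(0)$, so the smallest cutoff is strictly lower under $\mathcal E$. ∎

If the seller is risk averse, with payoff $v(\text{price})-c$ from testing and $v(\text{price})$ otherwise, the first paragraph of the proof applies with Theorem 1(b). A more accurate test then raises both extremal cutoffs.

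## 4. Costly Signaling

In Section 4 of KLS there are two states, and a sender of type $t\in(0,1)$ assigns probability $t$ to the high one. His report induces an interim belief $\pi$ in the receiver. She then sees an outside signal and updates to $\beta(s;\pi)$, which is the sender's gross payoff. Separating strategies are governed by the marginal gain from exaggeration,

$$b^{\mathcal E}(t)=\frac{\partial}{\partial\pi}\,\mathbb E_t^{\mathcal E}[\beta(s;\pi)]\Big|_{\pi=t}.$$

**Proposition 2.** *$b^{\mathcal E}(t)\le b^{\tilde{\mathcal E}}(t)$ for all $t\in(0,1)$ if and only if $\mathcal E$ is less noisy than $\tilde{\mathcal E}$.*

**Proof.** Bayes' rule gives $\partial\beta/\partial\pi=\beta(1-\beta)/[\pi(1-\pi)]$. Hence $b^{\mathcal E}(t)=D_{12}^{\mathcal E}(1-t,t)/[t(1-t)]$. Apply Theorem 2 and Corollary 1(i). ∎

KLS's comparison of signaling costs uses the ranking of experiments only through this inequality. In the example after Corollary 1, the experiment that occasionally reveals the state lowers the gain from exaggeration for every type. Yet it makes a receiver with a uniform prior guess wrongly more often.

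## 5. Conclusion

Blackwell's order is not what drives IVP. When the better experiment has the MLRP, accuracy is the exact requirement for the second-order dominance version. For means, the exact requirement is substitutability with accurate information. Our results concern finitely many states and likelihood-ratio ordered priors. It would be useful to find families beyond the Gaussian for which the exact order has a finite test.

## A. Proofs

Unless another choice is indicated, densities are taken with respect to $\nu=\frac1L\sum_lP_l$. Thus $p(s)$ is bounded and $\sum_lp_l(s)=L$.

All our quantities depend on an experiment only through the law of $p(s)$ under $\nu$. For an MLRP-experiment, $\sum_l l\,p_l$ increases strictly along the chain of likelihood vectors. Indexing signals by the quantiles of this statistic, we may assume that $s\in(0,1)$, that $\nu$ is Lebesgue measure, and that $p(s)$ increases in $s$ in the order $\le_{LR}$.

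Given a prior $\beta$, write $f^s=\beta^s\cdot f$. For continuous $\psi$,

$$\mathbb E_\beta[\psi(\beta^s)]=\int(\beta\cdot p)\,\psi\Big(\frac{\beta p}{\beta\cdot p}\Big)\,d\nu,$$

with the integrand read as zero when $\beta\cdot p=0$. This is continuous in $\beta$ on the closed simplex, by bounded convergence. Weak inequalities between such expressions therefore extend from full-support priors to all priors.

The first lemma is a form of Lehmann's theorem, and its last step is the argument of Quah and Strulovici (2009). We include a proof because $\tilde{\mathcal E}$ need not have the MLRP; see also Torgersen (1991) on pairwise comparisons.

**Lemma A.1.** *Let $\mathcal E$ be an MLRP-experiment that is more accurate than $\tilde{\mathcal E}$. For every prior and every decision problem with single crossing, $\mathbb E^{\mathcal E}[V(\beta^s)]\ge\mathbb E^{\tilde{\mathcal E}}[V(\beta^{\tilde s})]$.*

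**Proof.** *Step 1.* Fix $x\in(0,1)$ and an event $\Sigma$ in $\tilde{\mathcal E}$. Put $\pi_l=P_l((x,1))$ and $\tilde\pi_l=\tilde P_l(\Sigma)$. We claim that

$$\pi_l>\tilde\pi_l\implies\pi_k\ge\tilde\pi_k\ \text{ for all }k>l. \tag{A.1}$$

The ratio $p_{l+1}/(p_l+p_{l+1})$ is increasing where it is defined. Choose $\theta\in[0,1]$ between its values to the left and to the right of $x$. Guessing $\omega_{l+1}$ exactly when $s>x$ then attains $e_l(\theta)$, so

$$\theta\pi_l+(1-\theta)(1-\pi_{l+1})=e_l(\theta)\le\tilde e_l(\theta)\le\theta\tilde\pi_l+(1-\theta)(1-\tilde\pi_{l+1}).$$

If $\theta>0$, then $\pi_l>\tilde\pi_l$ forces $\pi_{l+1}>\tilde\pi_{l+1}$, and we iterate. If $\theta=0$, then $e_l(\theta)=0$, so $\pi_{l+1}=1$. Since $\pi_k$ increases in $k$ by the MLRP, $\pi_k=1$ for all $k>l$. This proves (A.1).

*Step 2.* Let $\tilde a$ be an optimal decision rule under $\tilde{\mathcal E}$. Let $T_l(s)$ be the smallest action $a$ such that

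$$P_l((s,1))\ge\tilde P_l(\tilde a>a).$$

In state $\omega_l$ the left side is uniformly distributed, so $T_l(s)$ has the same distribution as $\tilde a$. For the same reason, for almost every $s$ the defining inequality is strict at every $l$ with $p_l(s)>0$. By (A.1), $T_l(s)$ is then decreasing in $l$ on those states.

*Step 3.* Fix such an $s$. We find a single action $a$ with $u(a,l)\ge u(T_l(s),l)$ in all those states. Go through them in increasing order, starting with $a=T_l(s)$ at the lowest. On reaching the next state $k$, the current action satisfies $a\ge T_k(s)$. If $u(a,k)\ge u(T_k(s),k)$, keep $a$. Otherwise, single crossing implies that $T_k(s)$ is at least as good as $a$ in every lower state, and we replace $a$ by $T_k(s)$.

It follows that $V(\beta^s)\ge\sum_l\beta_l^su(T_l(s),l)$. By Step 2, the expectation of the right side is the expected payoff of $\tilde a$. ∎

**Proof of Theorem 1.** *(a) ⇒ (d).* Adding a constant, assume $u\ge0$. Let $g=\beta_B/\beta_A$, which is positive and increasing. Define $X=\beta_A^s\cdot g$ and $Y=V(\beta_A^s)$, and likewise $\tilde X$ and $\tilde Y$. In this paragraph and the next, $\mathbb E$ and all distributions refer to Anne's prior. Since $X=(\beta_B\cdot p)/(\beta_A\cdot p)$, the inequality in (d) is $\mathbb E[XY]\ge\mathbb E[\tilde X\tilde Y]$.

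Add to the decision problem a new lowest action with constant payoff $c$. Single crossing is preserved, because each $u(a,\cdot)$ is increasing. Lemma A.1 gives $\mathbb E(Y-c)^+\ge\mathbb E(\tilde Y-c)^+$ for all $c$. The same holds for $X$ and $\tilde X$, by starting from the one-action problem with payoff $g$. The quantile function $Q_Z$ of a bounded variable $Z$ satisfies

$$\int_x^1Q_Z=\min_c\{(1-x)c+\mathbb E(Z-c)^+\}.$$

Hence $\int_x^1Q_X\ge\int_x^1Q_{\tilde X}$ and $\int_x^1Q_Y\ge\int_x^1Q_{\tilde Y}$ for all $x\in[0,1]$. Therefore

$$\mathbb E[\tilde X\tilde Y]\le\int_0^1Q_{\tilde X}Q_{\tilde Y}\le\int_0^1Q_XQ_{\tilde Y}\le\int_0^1Q_XQ_Y=\mathbb E[XY].$$

The first step is the rearrangement inequality (Hardy, Littlewood, and Pólya, 1952). The next two hold because a nonnegative increasing function is, almost everywhere, a nonnegative mixture of indicators of intervals $(x,1)$. The equality holds because the MLRP makes both $X$ and $Y$ increasing in $s$.

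*(d) ⇒ (c).* On $[h_1,h_L]$, $v$ is a uniform limit of functions $\max_a(\alpha_a+\gamma_am)$ with $0\le\gamma_1\le\dots\le\gamma_n$. The payoffs $u(a,l)=\alpha_a+\gamma_ah_l$ form a monotone decision problem.

*(c) ⇒ (a).* Take the common prior $(\theta,1-\theta)$ on $\{\omega_l,\omega_{l+1}\}$, let $h$ be the indicator of $\{\omega>\omega_l\}$, and let $v(m)=(2m-1)^+$. Then $\mathbb E[v(m^s)]=1-\theta-e_l(\theta)$, so (c) gives $e_l(\theta)\le\tilde e_l(\theta)$.

*(a) ⇔ (b).* Reverse the order of the states, exchange Anne and Bob, and replace $h$ by $-h$ and $v(m)$ by $-v(-m)$. This turns (b) into (c), and preserves both (a) and the MLRP. ∎

For the remaining proofs, define

$$\Gamma_\beta(f,h)=\mathbb E_\beta^{\mathcal E}[f^sh^s]-\mathbb E_\beta^{\tilde{\mathcal E}}[f^{\tilde s}h^{\tilde s}].$$

This form is symmetric and bilinear, and it vanishes when either argument is constant.

**Lemma A.2.** *$\mathcal E$ is more validating than $\tilde{\mathcal E}$ if and only if $\Gamma_\beta(f,h)\ge0$ for all priors $\beta$ and all increasing $f,h$. The same condition is equivalent to $\mathbb E_B^{\mathcal E}[m_A^s]\ge\mathbb E_B^{\tilde{\mathcal E}}[m_A^{\tilde s}]$ for all $\beta_A\le_{LR}\beta_B$ and increasing $h$.*

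**Proof.** The change of measure used above gives

$$\mathbb E_A^{\tilde{\mathcal E}}[m_B^{\tilde s}]-\mathbb E_A^{\mathcal E}[m_B^s]=\Gamma_{\beta_B}(-\beta_A/\beta_B,\,h),$$

$$\mathbb E_B^{\mathcal E}[m_A^s]-\mathbb E_B^{\tilde{\mathcal E}}[m_A^{\tilde s}]=\Gamma_{\beta_A}(\beta_B/\beta_A,\,h).$$

In each line the first argument is increasing. Every increasing $f$ arises in this way up to a positive affine transformation: for small $\epsilon>0$, let one prior be $\beta$ and the other $\beta(1\mp\epsilon(f-\beta\cdot f))$. ∎

**Proof of Theorem 2.** *(a) ⇔ (b).* An increasing vector is a constant plus a nonnegative combination of indicators of upper sets. By symmetry, it suffices in Lemma A.2 to consider $f=1_{\{\omega>\omega_i\}}$ and $h=1_{\{\omega\ge\omega_j\}}$ with $i<j$. For these, $\Gamma_\beta(f,h)=D_{ij}^{\tilde{\mathcal E}}(\beta)-D_{ij}^{\mathcal E}(\beta)$.

*Reformulating (c).* For strictly positive $z\in\mathbb R^L$, write $|z|=\sum_lz_l$ and

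$$\phi(z)=\int(z\cdot p)\log(z\cdot p)\,d\nu-\int(z\cdot\tilde p)\log(z\cdot\tilde p)\,d\tilde\nu.$$

This function is smooth. It is homogeneous of degree one, because $z\cdot p$ and $z\cdot\tilde p$ both integrate to $|z|$. Differentiating twice,

$$\nabla^2\phi(z)[zf,zh]=|z|\,\Gamma_{z/|z|}(f,h). \tag{A.2}$$

On the simplex, $J+\phi$ is linear. Moreover $I(\omega;s\mid t)-I(\omega;\tilde s\mid t)=\mathbb E[J(\beta^t)]$. So (c) says that $\mathbb E[\phi(\beta^{t_1})]\ge\mathbb E[\phi(\beta^{t_0})]$.

Given a background experiment, let $R_l:[0,1]\to[0,1]$ be the piecewise linear function through the origin and the points $(\Pr(t\le y\mid\omega_l),\Pr(t\le y\mid\omega_{l+1}))$, as $y$ ranges over its signals. Its slopes are the likelihood ratios, so it is convex and strictly increasing. The error probability of the background experiment is $\min_x\{\theta(1-x)+(1-\theta)R_l(x)\}$. By convex duality, $t_1$ is more accurate than $t_0$ exactly when their curves satisfy $R_l^1\le R_l^0$ for all $l$.

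*(a) ⇒ (c).* Let $R=(R_1,\dots,R_{L-1})$ be any convex increasing bijections of $[0,1]$ with slopes in some interval $[1/C,C]$. Define

$$F_1(x)=x,\qquad F_{l+1}=R_l\circ F_l,\qquad z_l=\beta_lF_l',\qquad\Lambda(R)=\int_0^1\phi(z(x))\,dx.$$

Suppose $R$ comes from a background experiment. Each signal $t$ then corresponds to an interval of length $\Pr(t\mid\omega_1)$, on which $F_l'=\Pr(t\mid\omega_l)/\Pr(t\mid\omega_1)$. Homogeneity gives $\Lambda(R)=\mathbb E[\phi(\beta^t)]$. We must show that $R^1\le R^0$ implies $\Lambda(R^1)\ge\Lambda(R^0)$.

We may assume that the curves are polynomials. Indeed, Bernstein approximation preserves endpoints, convexity, bounds on slopes, and the ordering, and it converges uniformly. The resulting $F_l$ are convex and converge uniformly, so their derivatives converge almost everywhere, within $[C^{-L},C^L]$. Hence $\Lambda$ converges.

Let $R^\tau=(1-\tau)R^0+\tau R^1$, and use a dot for $\partial/\partial\tau$, so that $\dot R_l\le0$. Put $f_l=-\dot F_l/F_l'$ and $h_l=F_l''/F_l'$. The chain rule gives

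$$f_{l+1}-f_l=-\frac{\dot R_l(F_l)}{F_{l+1}'}\ge0,\qquad h_{l+1}-h_l=\frac{R_l''(F_l)\,F_l'}{R_l'(F_l)}\ge0.$$

Thus $f$ and $h$ are increasing in the state, at every $x$ and $\tau$. Since $\dot F_l$ vanishes at $0$ and $1$, integration by parts yields

$$\frac{d\Lambda(R^\tau)}{d\tau}=\int_0^1\sum_l\partial_l\phi(z)\,\beta_l\dot F_l'\,dx=\int_0^1\nabla^2\phi(z)[zf,zh]\,dx.$$

This is nonnegative by (A.2) and Lemma A.2.

*(c) ⇒ (a).* Fix a full-support $\beta$. For a strictly increasing $k\in\mathbb R^L$ with $\beta\cdot k=0$ and small $\epsilon>0$, consider the binary background experiment with probabilities $(1\pm\epsilon k_l)/2$. Its posteriors $\beta(1\pm\epsilon k)$ are equally likely, so

$$\mathbb E[\phi(\beta^t)]=\phi(\beta)+\tfrac12\epsilon^2\,\Gamma_\beta(k,k)+o(\epsilon^2).$$

The two slopes of its curve $R_l$ are $1\pm\epsilon(k_{l+1}-k_l)+O(\epsilon^2)$.

Let $f$ and $h$ be strictly increasing with mean zero, and let $\eta>0$. For small $\epsilon$, the choice $k=h+\eta f$ makes both slopes more extreme than $k=h$ does, and so gives a more accurate experiment. By (c), $\Gamma_\beta(h+\eta f,h+\eta f)\ge\Gamma_\beta(h,h)$. Letting $\eta\downarrow0$ gives $\Gamma_\beta(f,h)\ge0$. Adding constants and taking limits covers all increasing $f,h$ and all priors. ∎

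**Proof of Corollary 1.** With two states, the condition in Lemma A.2 is that $\Gamma_\beta(f,f)\ge0$ for all $\beta$ and $f$. By (A.2), this is convexity of $\phi$, that is, concavity of $J$.

For (ii), use the prior $(\theta,1-\theta)$ on $\{\omega_l,\omega_{l+1}\}$. Let $y$ be the smaller of the two posterior probabilities, so $\mathbb E[y]=e_l(\theta)$. Then

$$\mathbb E[y]\le2\,\mathbb E[y(1-y)]\le2\,\mathbb E[\tilde y(1-\tilde y)]\le2\tilde e_l(\theta)(1-\tilde e_l(\theta)),$$

by $y\le1/2$, Theorem 2(b), and Jensen's inequality. ∎

**Proof of Theorem 3.** *Necessity.* Use Lebesgue densities. For $i<j$, take the prior $(1-\epsilon,\epsilon)$ on $\{\omega_i,\omega_j\}$ and $f=1_{\{\omega\ge\omega_j\}}$. By dominated convergence, as $\epsilon\downarrow0$,

$$\epsilon^{-2}\,\mathbb E^{\mathcal E}[(f^s)^2]\to\int p_j^2/p_i=\exp\|\mu_i-\mu_j\|^2.$$

Lemma A.2 gives $\Delta_{ij}\ge0$. For $i<k<j$, take the prior $(\epsilon,1-2\epsilon,\epsilon)$ on $\{\omega_i,\omega_k,\omega_j\}$. Then

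$$\epsilon^{-2}D_{ij}^{\mathcal E}\to\int\frac{p_ip_j}{p_k}=\exp\tfrac12\big(\|\mu_i-\mu_k\|^2+\|\mu_k-\mu_j\|^2-\|\mu_i-\mu_j\|^2\big).$$

Theorem 2(b) gives $\Delta_{ij}\ge\Delta_{ik}+\Delta_{kj}$.

*Sufficiency.* Assume (2), and define

$$K(x,y)=\sum_{l,k}x_ly_k\big(\langle\mu_l,\mu_k\rangle-\langle\tilde\mu_l,\tilde\mu_k\rangle\big).$$

*Step 1.* For beliefs, write $a\prec b$ if the support of $a$ lies entirely below that of $b$. Whenever the arguments are so ordered, we claim that

$$q(a,b):=K(b-a,b-a)\ge0,\qquad r(a,b,c):=K(b-a,c-b)\ge0.$$

For point masses, these quantities are $\Delta_{ij}$ and $(\Delta_{ij}-\Delta_{ik}-\Delta_{kj})/2$. We induct on the total number of support points, treating $r$ before $q$ at each stage.

The function $r$ is affine in $a$ and in $c$, so we may take these to be point masses. If $b$ is not a point mass, write $b=(1-\lambda)b'+\lambda b''$ with $b'\prec b''$. Then

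$$r(a,b,c)=(1-\lambda)r(a,b',c)+\lambda r(a,b'',c)+\lambda(1-\lambda)q(b',b''),$$

$$q(a,b)=q(a,b')+2\lambda r(a,b',b'')+\lambda^2q(b',b'').$$

If instead $a=\lambda a'+(1-\lambda)a''$ with $a'\prec a''$, then

$$q(a,b)=q(a'',b)+2\lambda r(a',a'',b)+\lambda^2q(a',a'').$$

Every term on the right has already been treated, which proves the claim.

*Step 2.* For a full-support belief $\gamma$, put $x_f=\gamma(f-\gamma\cdot f)$. We show that $K(x_f,x_h)\ge0$ for increasing $f,h$. It suffices to take $f=1_{\{\omega>\omega_i\}}$ and $h=1_{\{\omega\ge\omega_j\}}$ with $i<j$.

Let $a$, $b$, and $c$ be $\gamma$ conditioned on $\omega\le\omega_i$, on $\omega_i<\omega<\omega_j$, and on $\omega\ge\omega_j$. If $j=i+1$, there is no middle block, and both $x_f$ and $x_h$ are positive multiples of $c-a$. Otherwise both are nonnegative combinations of $b-a$ and $c-b$. In either case Step 1 applies.

*Step 3.* We interpolate between the experiments by differentiating in the signal-to-noise ratio, as in Guo, Shamai, and Verdú (2005). Fix a full-support $\beta$ and increasing $f,h$. Let $W$ and $\tilde W$ be independent standard Brownian motions, with expectation $\mathbb E_0$. Set

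$$Z_l=\beta_l\exp\Big(\langle\mu_l,W_\tau\rangle-\tfrac\tau2\|\mu_l\|^2+\langle\tilde\mu_l,\tilde W_\sigma\rangle-\tfrac\sigma2\|\tilde\mu_l\|^2\Big).$$

Let $\Psi(z)=(z\cdot f)(z\cdot h)/|z|$ and $M(\tau,\sigma)=\mathbb E_0[\Psi(Z)]$. Then $\Gamma_\beta(f,h)=M(1,0)-M(0,1)$. With $\gamma=z/|z|$,

$$\partial_l\partial_k\Psi=\frac{(f_l-\gamma\cdot f)(h_k-\gamma\cdot h)+(f_k-\gamma\cdot f)(h_l-\gamma\cdot h)}{|z|}.$$

As a process in $\tau$, $dZ_l=Z_l\langle\mu_l,dW_\tau\rangle$, and similarly in $\sigma$. The gradient of $\Psi$ is bounded, and the second-order terms in Itô's formula are bounded by a multiple of $|Z|$. So $M$ is continuously differentiable, and

$$\partial_\tau M-\partial_\sigma M=\mathbb E_0\big[|Z|\,K(x_f,x_h)\big],$$

where $x_f$ and $x_h$ are computed at $\gamma=Z/|Z|$. This is nonnegative by Step 2. Integrating along $\tau+\sigma=1$ gives $\Gamma_\beta(f,h)\ge0$. ∎

## B. Supplementary Appendix

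### B.1. The role of the MLRP in Theorem 1

KLS give one non-MLRP experiment for which IVP fails. In fact it fails for every such experiment.

**Proposition B.1.** *An experiment is more validating than all of its garblings if and only if it is an MLRP-experiment.*

**Proof.** Sufficiency follows from Theorem 1. If the MLRP fails, the support of the law of $p(s)$ contains two vectors $p$ and $p'$ that $\le_{LR}$ does not rank. Under every full-support prior, they induce distinct posteriors.

Suppose these posteriors were always ranked by first-order stochastic dominance. The two sets of full-support priors corresponding to the two rankings are relatively closed and disjoint. By connectedness, one ranking would hold throughout. Concentrating the prior on a pair of states at which $p$ and $p'$ have the opposite strict likelihood-ratio ranking gives a contradiction.

So for some full-support $\beta$ there are increasing $f,h$ such that moving from one posterior to the other strictly raises the mean of $f$ and strictly lowers that of $h$. Take small disjoint neighborhoods of $p$ and $p'$. Garble $\mathcal E$ by replacing signals from these neighborhoods with a common message $*$, randomizing so that $*$ is equally likely to come from either. Reveal the signal in all other cases. For small enough neighborhoods,

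$$\Gamma_\beta(f,h)=\Pr(*)\operatorname{Cov}(f^s,h^s\mid *)<0.$$

Now apply Lemma A.2. ∎

### B.2. Proof of Theorem 4

Take a graph on $\{1,\dots,n\}$ and an integer $k$ with $2\le k\le n$. We construct, in polynomial time, two experiments such that $\mathcal E$ is more validating than $\tilde{\mathcal E}$ exactly when the graph has no clique of size $k$. Deciding the latter is coNP-complete.

*Step 1: encoding the graph in a quartic.* Let the $L=2n$ states be $-n,\dots,-1,1,\dots,n$. Put $m(z)=\sum_l\omega_lz_l$. Let $N(z,z')$ be the sum of $z_lz'_{l'}$ over ordered pairs $(l,l')$ such that the vertices $|\omega_l|$ and $|\omega_{l'}|$ are adjacent.

By the theorem of Motzkin and Straus (1965), the maximum of $N(\beta,\beta)$ over beliefs is $1-1/w$, where $w$ is the size of a largest clique. It is attained at the uniform belief $\beta^*$ on both copies of that clique, and $m(\beta^*)=0$. Define

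$$\delta=\frac1{2k(k-1)},\qquad\kappa=1-\frac1k-\delta,\qquad\Phi(z)=m(z)^2\big[\kappa|z|^2-N(z,z)\big]+\frac6\delta m(z)^4.$$

If $w<k$, then $\kappa-N(\beta,\beta)\ge\delta$ for all beliefs $\beta$. If $w\ge k$, then $\kappa-N(\beta^*,\beta^*)\le-\delta$.

Take a belief $\beta$, and increasing $f,h$ that are nonconstant on its support. Subtract constants and rescale so that $x=\beta f$ and $y=\beta h$ have coordinates summing to zero and $m(x)=m(y)=1$. The positive part of $x$ lies at least one unit above its negative part, so $\|x\|_1\le2$. The same holds for $y$. With $m=m(\beta)$,

$$\nabla^2\Phi(\beta)[x,y]=2[\kappa-N(\beta,\beta)]-4m[N(\beta,x)+N(\beta,y)]-2m^2N(x,y)+\frac{72}\delta m^2.$$

The two middle terms together have absolute value at most $16|m|+8m^2\le\delta+72m^2/\delta$. Consequently:

- if $w<k$, then $\nabla^2\Phi(\beta)[x,y]\ge\delta$ for all such $\beta,f,h$;
- if $w\ge k$, then $\nabla^2\Phi(\beta^*)[x,y]\le-2\delta$.

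It remains to construct experiments for which a fixed positive multiple of $\Gamma_\beta(f,h)$ differs from $\nabla^2\Phi(\beta)[x,y]$ by less than $\delta$, for all such $\beta,f,h$. Lemma A.2 then completes the reduction.

*Step 2: fourth powers.* The vectors $b^i$, $i=1,\dots,L$, with $b_l^i=l+1_{\{l\ge i\}}$, are strictly increasing and form a basis. Expand $\Phi$ as a polynomial in the linear forms $b^i\cdot z$, and apply to each monomial the identity

$$24\,y_1y_2y_3y_4=\sum_{\emptyset\ne T\subseteq\{1,2,3,4\}}(-1)^{|T|}\Big(\sum_{i\in T}y_i\Big)^4.$$

This gives $\Phi(z)=\sum_{r=1}^Rc_r(u^r\cdot z)^4$ with $R=O(L^4)$ and rational $c_r$. Each $u^r$ is a strictly increasing integer vector with entries between $1$ and $U=4(L+1)$.

*Step 3: the experiments.* Let $\epsilon=\delta\big/\big[480\,U^5(1+\sum_r|c_r|)\big]$. For $j=0,\dots,4$, put

$$p^{rj}=\mathbf 1+j\epsilon^ru^r,\qquad\sigma_{rj}=\frac{c_r}{2\epsilon^{4r}}(-1)^j\binom4j.$$

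The quantity $p^{rj}_{l+1}/p_l^{rj}-1$ increases in $j$. It is zero for $j=0$, and lies in $[\epsilon^r/2,\,4U\epsilon^r]$ for $j\ge1$. Since $\epsilon\le1/(8U)$, the vectors $p^{rj}$ are totally ordered by $\le_{LR}$.

Fourth differences annihilate affine functions of $j$, so $\sum_j\sigma_{rj}p^{rj}=0$. Hence

$$\sum_{r,j}\sigma_{rj}^+p^{rj}=\sum_{r,j}\sigma_{rj}^-p^{rj}=:\bar p,$$

a positive increasing vector. Put $\eta=1/(2\bar p_L)$.

Give $\mathcal E$ a signal with probability vector $\eta\sigma_{rj}p^{rj}$ for each $\sigma_{rj}>0$. Give $\tilde{\mathcal E}$ a signal with probability vector $\eta|\sigma_{rj}|p^{rj}$ for each $\sigma_{rj}<0$. Complete each experiment with a signal whose probability vector is $\mathbf 1-\eta\bar p$. This vector is positive and decreasing, so it lies below all the others in $\le_{LR}$. Both experiments therefore have the MLRP, and all their probabilities are positive rationals of polynomial length.

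*Step 4: the estimate.* The common signal cancels from $\Gamma$. For $\theta>0$,

$$\sum_{j=0}^4(-1)^j\binom4j\frac{j^2}{1+j\theta}=\frac{24\,\theta^2}{\prod_{j=1}^4(1+j\theta)}.$$

Since the coordinates of $x$ and of $y$ sum to zero, this identity with $\theta=\epsilon^r\,u^r\cdot\beta$ gives

$$\frac{\Gamma_\beta(f,h)}\eta=\sum_{r,j}\sigma_{rj}\frac{(p^{rj}\cdot x)(p^{rj}\cdot y)}{p^{rj}\cdot\beta}=\sum_r\frac{12\,c_r(u^r\cdot\beta)^2(u^r\cdot x)(u^r\cdot y)}{\prod_{j=1}^4(1+j\epsilon^r\,u^r\cdot\beta)}.$$

The numerators sum to $\nabla^2\Phi(\beta)[x,y]$, and the $r$th has absolute value at most $48|c_r|U^4$. The reciprocal of each denominator is within $10\epsilon U$ of one. The total error is thus at most $480\,U^5\epsilon\sum_r|c_r|<\delta$. ∎
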